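# Counting Disagreements over Redistricting Maps: Short Proofs for Central Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A state can be divided into districts in a vast number of legal ways, and one may wish to summarize them by a single central map. Esmaeili, Chakrabarti, Grape, and Brubach propose the medoid under a distance that counts the pairs of voting units which two maps treat differently. They prove a decomposition theorem, which locates the medoid of a sample, and an impossibility theorem, by which every map in an arbitrarily large sample can be a poor substitute for the true medoid. We prove both in full by looking at one pair of units at a time. For the impossibility theorem, four domino tilings of a $2\times 6$ grid replace a specially weighted instance and its chain of estimates. The shorter proof also raises the approximation gap from $1.1$ to $4/3$, and on a longer grid to the optimal value $2$.

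## 1 Introduction

Redistricting assigns the voting units of a state to districts, subject to rules on contiguity, compactness, and population. These rules leave a great deal of freedom, so a proposed map is often judged against a large random ensemble of valid maps. Esmaeili et al. (2024), henceforth ECGB, make this comparison without election data. They place a distance on maps and study two centers of the ensemble: the *centroid*, which is an average of maps, and the *medoid*, which is a valid map of least average distance to the ensemble.

Their theory has a positive and a negative side. The decomposition theorem (their Theorem 5.1) expresses total distance to an ensemble through distance to its centroid. It yields a linear-time algorithm for the medoid of a sample and a cut formulation for the medoid of a distribution (Theorem 5.2). The impossibility theorem (Theorem 5.3) shows that no sample size guarantees that some sampled map approximates the latter medoid.

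The impossibility theorem has by far the most involved proof of the three, and it is our principal target. We prove the other two as well. No lemma of ECGB is used, and the only probability inequalities we need are the union bound and Markov's inequality.

### 1.1 Our Contributions

1. **Impossibility from Dominoes:** The original proof uses unequal populations, three different pair weights, a table of distances, and a diameter bound. It does not identify the medoid, and reaches it indirectly through the triangle inequality. Our instance has unit populations, unit weights, and only the distances $4$ and $8$. A majority vote identifies the medoid, and all costs are exact (Subsection 4.2).

2. **Decomposition by Counting:** We reduce the decomposition theorem to the identity $q=q(1-q)+q^2$. This removes the two auxiliary lemmas, the rescaling by square roots, and the inner-product expansion of the original proof (Subsection 4.1). The theorem is an instance of a classical variance identity, so the saving over the textbook argument is small, and we claim no new idea for it.

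3. **The Optimal Gap:** Changing two parameters in the domino instance gives a gap of exactly $2$, even though the medoid is the most likely map. No larger constant is possible (Subsection 4.3).

All proofs are in Appendix A.

## 2 Related Work

Finding a partition with the fewest pairwise disagreements from a given collection is the median partition problem of Régnier (1965). Splitting its cost over pairs is classical, as is the observation that the majority relation is optimal whenever it is feasible; see Barthélemy and Monjardet (1981). In Bayesian clustering the same cost is the loss of Binder (1978). Lau and Green (2007) minimize it as an integer program, and Dahl (2006) selects the sampled partition nearest to the mean matrix in squared distance. Wade and Ghahramani (2018, Section 2.2) record that the two objectives are equivalent. Thus the substance of Theorems 4.1 and 4.2, in the unweighted case, predates ECGB.

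On the negative side, Gionis, Mannila, and Tsaparas (2007) show that the best of $m$ input clusterings approximates the median within a tight factor of $2-2/m$. The standard extremal configuration for such bounds is a star, such as the origin and the unit vectors of a hypercube. Arias-Castro and Jiang (2020) study the large-sample behavior of medoids in metric spaces, and discuss how restricting centers to sample points changes the answer. Neither work imposes districting constraints.

Finally, the only earlier proof of the impossibility theorem for valid maps that we know of is that of ECGB. We keep their idea of giving a good center so little probability that the sample misses it. Our contribution is to realize the star by valid maps, so that the majority principle replaces their estimates.

## 3 Problem Set-Up

We use the model of ECGB. A state is a graph $G=(V,E)$ whose vertices are units with positive populations. A *map* partitions $V$ into $k$ districts. It is *valid* if the districts are connected, compact, and nearly equal in population. We identify a map with the matrix $A$ that has $A(i,j)=1$ when $i$ and $j$ share a district and $A(i,j)=0$ otherwise.

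### 3.1 Distances and Central Maps

For weights $\theta(i,j)>0$, let

$$
d_\Theta(A,B)=\frac12\sum_{i,j\in V}\theta(i,j)\,|A(i,j)-B(i,j)|,
\qquad
d_{2,\Theta}(A,B)=\frac12\sum_{i,j\in V}\theta(i,j)\,\big(A(i,j)-B(i,j)\big)^2 .
$$

The *unweighted distance* $d$ is $d_\Theta$ with $\theta\equiv1$. It counts the unordered pairs that one map joins and the other separates.

Let $A$ be a random valid map. The *population centroid* is $A_c=\mathbb E[A]$. The *cost* of a map $A'$ is $f(A')=\mathbb E[d_\Theta(A,A')]$, and a *population medoid* $A^*$ is a valid map of least cost. For a list $A_1,\dots,A_T$, the *sample centroid* is $\bar A_c=\frac1T\sum_t A_t$, and a *sample medoid* is a member of the list with the least total distance to the list.

**Connection to Majority Voting:** Since the entries of a map are bits, linearity of expectation gives

$$
f(A')=\frac12\sum_{i,j\in V}\theta(i,j)\,\Pr[A(i,j)\ne A'(i,j)]. \tag{1}
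$$

In effect, the ensemble votes on whether to join each pair, and $A'$ pays for the share of the vote cast against it.

## 4 Finding Central Maps

### 4.1 The Medoid of a Sample

We begin with the decomposition theorem.

**Theorem 4.1** (ECGB, Theorem 5.1). *For any weights $\Theta$ and any maps $A_1,\dots,A_T,A'$,*

$$
\sum_{t=1}^T d_\Theta(A_t,A')=\sum_{t=1}^T d_{2,\Theta}(A_t,\bar A_c)+T\,d_{2,\Theta}(\bar A_c,A'). \tag{2}
$$

Only the last term on the right depends on $A'$. The sample medoid is therefore the sampled map nearest to $\bar A_c$ in $d_{2,\Theta}$, and two passes over the sample find it. This is the linear-time algorithm of ECGB.

### 4.2 The Medoid of a Distribution

When the population centroid is known, finding the medoid is a cut problem.

**Theorem 4.2** (ECGB, Theorem 5.2). *The population medoids are exactly the minimum $k$-cuts among valid maps, where separating the ordered pair $(i,j)$ has the possibly negative weight $\frac12\theta(i,j)(2A_c(i,j)-1)$.*

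One might hope to avoid this optimization by returning a good sampled map. The impossibility theorem rules this out, however that map is chosen. ECGB prove it with $0.331$ and $1.1$ in place of our $4$ and $4/3$.

**Theorem 4.3** (ECGB, Theorem 5.3, strengthened). *Take the $2\times6$ grid with unit populations, six districts, and the unweighted distance. For every $T\ge1$, there is a distribution over valid maps whose population medoid $A^*$ is unique and has positive probability, and whose iid samples $A_1,\dots,A_T$ satisfy*

$$
\Pr\Big[\min_t d(A_t,A^*)\ge 4\ \text{ and }\ \min_t f(A_t)\ge \tfrac43 f(A^*)\Big]\ge\frac23 .
$$

Figure 1 shows the whole instance.

```
      M0               M1               M2               M3
 a b  c d  e f    a a  c d  e f    a b  c c  e f    a b  c d  e e
 a b  c d  e f    b b  c d  e f    a b  d d  e f    a b  c d  f f
```

*Figure 1: Four maps of the $2\times6$ grid. Units with the same letter form a district. The map $M_s$ comes from $M_0$ by turning the two dominoes in block $s$.*

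### 4.3 The Optimal Gap

A longer grid gives the best possible constant.

**Proposition 4.4.** *(a) On the $2\times12T$ grid with $12T$ districts, Theorem 4.3 holds with $2$ in place of $4/3$, and with $A^*$ the unique most likely map.*

*(b) For any state, any weights, any distribution with $f(A^*)>0$, and any $c>2$,*

$$
\Pr\Big[\min_t f(A_t)\ge c\,f(A^*)\Big]\le (c-1)^{-T}.
$$

The bound in (b) tends to zero as $T$ grows. If $f(A^*)=0$, every sample equals $A^*$. Hence no constant above $2$ can appear in the impossibility theorem.

## 5 Conclusion

All three theorems of ECGB follow from asking how often the ensemble disagrees with a given map on a single pair of units. For the impossibility theorem, this gives an instance that can be checked by eye, and it determines the optimal gap. Like the original, our instance uses a distribution chosen for the purpose. It does not tell us how large the gap is for the samplers used in practice.

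## Appendix A: Omitted Proofs

Each result is recalled before its proof.

**Theorem 4.1.** *For all maps, $\sum_t d_\Theta(A_t,A')=\sum_t d_{2,\Theta}(A_t,\bar A_c)+T\,d_{2,\Theta}(\bar A_c,A')$.*

*Proof.* Fix $(i,j)$, and let $q$ be the fraction of the maps $A_t$ that disagree with $A'$ there. The mean $\bar A_c(i,j)$ lies at distance $q$ from the bit $A'(i,j)$ and at distance $1-q$ from the opposite bit. So the coefficient of $\frac T2\theta(i,j)$ is $q$ on the left of (2), and on the right it is

$$
\big[(1-q)q^2+q(1-q)^2\big]+q^2=q(1-q)+q^2=q. \qquad\blacksquare
$$

**Theorem 4.2.** *The population medoids are the minimum valid $k$-cuts for the weights $\frac12\theta(i,j)(2A_c(i,j)-1)$.*

*Proof.* The probability in (1) is $1-A_c(i,j)$ if $A'$ joins $i$ and $j$, and $A_c(i,j)$ if it separates them. Separation therefore adds $2A_c(i,j)-1$ to it. So $f(A')$ is the weight of the cut plus a constant independent of $A'$. $\blacksquare$

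**Theorem 4.3.** *For every $T$, some distribution on the $2\times6$ grid has a unique medoid $A^*$ of positive probability such that, with probability at least $2/3$, all $T$ samples have $d(A_t,A^*)\ge4$ and $f(A_t)\ge\frac43f(A^*)$.*

*Proof.* View the $2\times2m$ grid as $m\ge3$ blocks of size $2\times2$. (This theorem needs only $m=3$.) Let $M_0$ be the tiling by vertical dominoes. For $1\le s\le m$, obtain $M_s$ from $M_0$ by making the two dominoes of block $s$ horizontal. These maps are valid: every district has population exactly $2$ and has the only connected shape of that size, so it is as compact as possible. Give $M_0$ probability $\delta<1$, and give each of $M_1,\dots,M_m$ probability $p=(1-\delta)/m$.

*The costs.* Turning a block separates two pairs and joins two pairs, all inside that block. Hence $d(M_0,M_s)=4$ and $d(M_r,M_s)=8$ for distinct $r,s\ge1$, and

$$
f(M_0)=4mp,\qquad f(M_s)=8(m-1)p+4\delta. \tag{3}
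$$

*The medoid.* Each pair is changed by at most one $M_s$, so on every pair the random map disagrees with $M_0$ with probability at most $p\le1/3$. Any other map has the same disagreement probability on the pairs where it matches $M_0$, and at least $2/3$ on the pairs where it does not. By (1), $M_0$ is the unique medoid.

*The sample.* Take $m=3$ and $\delta=1/(3T)$. By the union bound, the sample misses $M_0$ with probability at least $1-T\delta=2/3$. In that case every sampled map is at distance $4$ from $M_0$ and, by (3), has cost at least $16p=\frac43f(M_0)$. $\blacksquare$

**Remark:** Taking $\delta=\eta/T$ raises the probability $2/3$ to $1-\eta$, for any $\eta\in(0,1/3)$. Taking $\delta=0$ gives one distribution on which every sample of every size fails, so the sample medoid need not converge to the population medoid. Since all populations equal $1$, the theorem also holds for the population-weighted distance of ECGB, in which $\theta(i,j)$ is the product of the two populations.

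**Proposition 4.4.** *(a) The gap $2$ is attained on the $2\times12T$ grid, with $A^*$ the unique most likely map. (b) If $f(A^*)>0$, a gap of at least $c>2$ has probability at most $(c-1)^{-T}$.*

*Proof.* (a) In the preceding construction, take $m=6T$ and $\delta=2/(m+2)$, so that $\delta=2p$. Then $M_0$ is the unique most likely map, and (3) gives $f(M_s)=8mp=2f(M_0)$ for every $s\ge1$. The sample contains $M_0$ with probability at most $T\delta<1/3$.

(b) As a weighted $\ell_1$ distance, $d_\Theta$ satisfies the triangle inequality, so $f(A_t)\le d_\Theta(A_t,A^*)+f(A^*)$. Thus $f(A_t)\ge c\,f(A^*)$ forces $d_\Theta(A_t,A^*)\ge(c-1)f(A^*)$. Since $\mathbb E[d_\Theta(A_t,A^*)]=f(A^*)$, Markov's inequality bounds the probability of this event by $1/(c-1)$. Independence of the $T$ samples gives the claim. $\blacksquare$
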